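\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\polylog}{polylog}

\title{The rate of convergence of\\ asymptotically exact streaming algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An asymptotically exact streaming algorithm, as defined by Heinrich, Munteanu and Sohler, reads an infinite stream and has a relative error that tends to zero. We ask how fast its memory must grow if the error is to decay at a prescribed rate. We determine the answer, up to polylogarithmic factors, for all frequency moments and all concave frequency statistics. It differs polynomially from the classical space bounds. For example, estimating $F_2$ within $1\pm n^{-\alpha}$ at every time $n$, where $\alpha\le1/2$, takes memory $n^{4\alpha/(1+2\alpha)}$ rather than $n^{2\alpha}$. For $p>2$ there is a threshold: among the rates that allow sublinear memory, the classical bound for $F_p$ remains attainable if and only if $\alpha\le\frac{p-2}{2p(p-1)}$.
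\end{abstract}

\section{Introduction}

The space complexity of a streaming problem is usually stated for an accuracy $\eps$ that is fixed before the first item arrives. Heinrich, Munteanu and Sohler \cite{HMS} proposed that the accuracy should instead improve as data accumulates. They showed that the second frequency moment can be maintained with error $1/\log n$ in $O(\log^2 n)$ words, where $n$ is the number of items read so far. They also showed that vanishing error for the number of distinct elements requires linear memory.

Once an estimator is known to converge, it is natural to ask how fast it can converge with given resources. One might expect to get the answer by substituting the error $\eps(n)$ into the classical space bound. For $F_2$ this would give $\eps(n)^{-2}$ words, in agreement with the result just quoted. However, an algorithm cannot return to the beginning of the stream when it receives more memory. Its state at time $m$ must already be detailed enough for all later times, at which the demands are higher. On the other hand, the first $m$ items matter less and less. We determine the outcome of these two opposing effects.

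Data structures that grow with their input have been studied for approximate membership \cite{PSW}, where growth costs an additional $\Theta(\log\log n)$ bits per element. Closer to our question are the recent expandable and resizable sketches of \cite{Sublime,ReSketch}, which control the additive error of individual frequencies. The first of these papers also proves a space lower bound for that task. We are not aware of earlier work on the optimal rate for frequency moments, or of an earlier polynomial separation from the classical bounds for any moment of positive order on insertion-only streams.

\paragraph*{The model}
A stream is an infinite sequence $a_1,a_2,\ldots$ of positive integers. Over a fixed finite universe, exact counting takes $O(\log n)$ bits, so the universe has to grow. We assume $a_t\le t^\nu$ for a fixed integer $\nu\ge2$, so that an item fits into a word. The following is a quantitative version of the definition in \cite{HMS}, in which the memory need not be polylogarithmic.

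\begin{definition}
A \emph{schedule} is a non-increasing function $\eps:[1,\infty)\to(0,1/2]$ that tends to zero. Let $V_n$ be the value of a statistic on the first $n$ items. A one-pass algorithm has \emph{rate} $\eps$ if, on every stream, with probability at least $2/3$ its $n$th output lies in $(1\pm\eps(n))V_n$ for all $n$. Its \emph{memory} $s(n)\ge1$ is the largest number of bits that it retains between updates during the first $n$ steps.
\end{definition}

Our upper bounds include the space for random seeds. Our lower bounds hold even if random bits and a clock are free, and success probability $2/3$ is required only for each $n$ separately.

\paragraph*{Our results}
Let $X_i$ be the number of occurrences of $i$ among the items read so far.

\begin{problem}[\emph{$F_p$ estimation}]
For a fixed real $p>0$, $p\ne1$, estimate $F_p=\sum_i X_i^p$.
\end{problem}

Suppose that a stream of length $n$ is to be summarized with error $n^{-\alpha}$, and that all the memory is available from the start. Up to polylogarithmic factors, the space complexity is then $n^{\min\{1,2\alpha\}}$ for $p\le2$ \cite{AMS,Indyk,KNW,Woodruff} and $n^{\min\{1,1-2/p+2\alpha\}}$ for $p>2$ \cite{IW,GangulyLB,GangulyUB}. We show that the optimal memory for rate $\frac12n^{-\alpha}$ is, again up to polylogarithmic factors, $n^{\min\{1,\beta(p,\alpha)\}}$, where
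\begin{equation}\label{eq:beta}
\beta(p,\alpha)=
\begin{cases}
\dfrac{2\alpha}{p} & \text{if } 0<p<1,\\[3mm]
\dfrac{2\alpha p}{1+2\alpha(p-1)} & \text{if } 1<p\le2,\\[3mm]
\max\left\{1-\dfrac2p+2\alpha,\ \dfrac{\alpha p^2}{1+\alpha p(p-1)}\right\} & \text{if } p>2.
\end{cases}
\end{equation}
For $p\le2$ this exceeds the classical exponent for every $\alpha<1/2$. For instance, memory $\sqrt n$ yields error $n^{-1/6}$ for $F_2$, where the classical bound suggests $n^{-1/4}$. For $p>2$ the two exponents coincide when $\alpha\le\frac{p-2}{2p(p-1)}$, and they differ between this threshold and $1/p$. The bounds extend to schedules that are not powers of $n$. The lower bounds hold at every time, so a single algorithm is nearly optimal at all times.

The algorithm of \cite{HMS} forgets a prefix of length about $\eps\sqrt n$ and sketches the rest. Tuned to error $n^{-\alpha}$, this method has exponent $4\alpha/(1-2\alpha)$. It therefore needs linear memory at $\alpha=1/6$, where the optimum is $\sqrt n$. To reach the optimum we keep the coarse summaries of the early items, separate their frequent items, and combine them with the finer summaries that are built later.

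Combining sketches of different sizes is also the idea behind the difference estimators of Woodruff and Zhou \cite{WZ}, who treat $p\le2$ and integers $p>2$, and behind multilevel Monte Carlo estimation \cite{Giles}. Our construction for $1<p\le2$ is a variant of this idea. For real $p>2$ we give a construction in which the space for each part of the stream is governed by the $\ell_2$ norm of that part. This dependence is what produces the threshold in \eqref{eq:beta}.

We treat the range $p<1$ as a special case of a more general problem.

\begin{problem}[\emph{concave statistics}]\label{prob:concave}
Let $g:\mathbb N_0\to\mathbb R$ be non-decreasing, concave and not linear, with $g(0)=0$ and $g(1)=1$. Estimate $G=\sum_i g(X_i)$.
\end{problem}

For fixed accuracy all these statistics can be estimated in polylogarithmic space \cite{BO,CG}. We determine the optimal memory for every $g$ and every schedule. In particular, polylogarithmic memory suffices if and only if $1/\eps(n)$ is at most polylogarithmic in $g(n)$. The impossibility result of \cite{HMS} for distinct elements is thus the end point of a scale on which slower growth of $g$ forces slower convergence. For $\sum_i\log(1+X_i)$, polylogarithmic memory gives only error $(\log\log n)^{-O(1)}$, and error $1/\sqrt{\log n}$ already requires linear memory.

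\medskip
Section~\ref{sec:prelim} collects the known results that we use. Section~\ref{sec:concave} treats concave statistics and Section~\ref{sec:moments} the moments of order $p>1$. Each gives the algorithm first and the matching lower bound afterwards. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary and $[d]=\{1,\ldots,d\}$. Implicit constants may depend on $p$, $g$, $\nu$ and the schedule. We write $F_p(Y)=\|Y\|_p^p$ for a vector $Y$. For $j\ge0$, \emph{block $j$} consists of the $2^j$ stream positions in $[2^j,2^{j+1})$.

We use Bernstein's inequality in the following form. If $K$ is a sum of independent indicator variables with $\E K\le\mu$, then
\begin{equation}\label{eq:bernstein}
\Pr\big[\,|K-\E K|>2\sqrt{\lambda\mu}+2\lambda\,\big]\le2e^{-\lambda}.
\end{equation}

\begin{theorem}[\cite{MG}]\label{th:MG}
For a sequence of at most $m$ items with frequency vector $Y$, the deterministic Misra--Gries algorithm with $S$ counters maintains an integer vector $H$ with at most $S$ non-zero entries such that $0\le H\le Y$ and $\|Y-H\|_\infty\le m/S$.
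\end{theorem}

\begin{theorem}[\cite{Nisan}]\label{th:nisan}
For every constant $C$ there is a generator with seed length $O(\log^2N)$ with the following property. For every read-once branching program of width and length at most $N^C$, replacing uniform bits by generated bits changes the distribution of the final state by at most $N^{-C}$ in statistical distance.
\end{theorem}

The lower bounds come from two communication problems, both with public coins and error probability $1/3$. In the \emph{gap-Hamming} problem, Alice and Bob hold $x,y\in\{0,1\}^d$ and must decide whether the Hamming distance $\Delta(x,y)$ is at least $d/2+\sqrt d$ or at most $d/2-\sqrt d$. In \emph{$t$-party disjointness}, each of $t\ge2$ players holds a subset of $[d]$. They must decide whether the sets are pairwise disjoint, or have one element common to all and are otherwise disjoint.

\begin{theorem}[\cite{Woodruff,JKS}]\label{th:GH}
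One-way protocols for the gap-Hamming problem need $\Omega(d)$ bits.
\end{theorem}

\begin{theorem}[\cite{CKS}]\label{th:disj}
One-way protocols for $t$-party disjointness need $\Omega(d/t)$ bits in total.
\end{theorem}

\section{Concave statistics}\label{sec:concave}

Let $g$ be as in Problem~\ref{prob:concave}, and let $G_n$ be the value of $G$ at time $n$. By concavity, $g(n)\le G_n\le n$. If a stream has reached the value $m$, then the additive error permitted at a later time $n$ is at least $\eps(n)\max\{m,g(n)\}$. For real $m\ge1$ we therefore define
\[
\tau(m)=\inf_{n\in\mathbb N}\ \eps(n)\max\{m,g(n)\},
\qquad
\Psi(m)=\min\left\{m,\ \frac{m^2}{\tau(m)^2}\right\},
\]
with $\Psi(m)=m$ if $\tau(m)=0$. The function $\tau$ is non-decreasing and $\tau(m)/m$ is non-increasing. Hence $\Psi$ is non-decreasing. Also $\Psi\ge1$ and $\tau(G_n)\le\eps(n)G_n$. We will show that $\Psi$ is the optimal memory.

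We start from the telescoping identity of \cite{AMS}. For $t\le n$, let $r$ be the number of occurrences of $a_t$ at positions $t,\ldots,n$, and put $\delta_t(n)=g(r)-g(r-1)$. For $t>n$ put $\delta_t(n)=0$. Then $G_n=\sum_t\delta_t(n)$. The weight $\delta_t(n)$ equals $1$ at time $t$ and does not increase afterwards.

Give each position an independent uniform variable $u_t\in[0,1)$. The \emph{$\rho$-sample} of a block at time $n$ consists of its positions $t$ with $u_t<\rho\,\delta_t(n)$. To maintain it we store only the item and the counter $r$ of each member. A new position is admitted with probability $\rho$. When its weight drops from $\delta$ to $\delta'$, it is kept with probability $\delta'/\delta$. For distinct elements this is the eviction rule of \cite{CVM}. Different samples use independent coins.

The \emph{table} of a block records, for each item of the block, its number of occurrences inside the block and its number of occurrences after the block. The table determines the total weight of the block exactly.

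\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A stream $a_1,a_2,\ldots$}
\KwOut{An estimate of $G_n$ at every time $n$}
\ForEach{block $j$, from its first position on}{
 $\lambda_j\gets10(j+1)$ and $B_j\gets800\,\lambda_j(j+1)^4\,\Psi(2^j)$\;
 Maintain its table and its $\rho$-samples for $\rho=1,\frac12,\ldots,2^{-j}$\;
 Abandon any of these structures once it has more than $B_j$ entries\;
 Obtain the weight of the block from the table if it still exists. Otherwise estimate it by $|\text{$\rho$-sample}|/\rho$ for the largest surviving $\rho$ (by $0$ if there is none)\;
}
\Return the sum over all blocks\;
\caption{Estimating a concave statistic}\label{alg:concave}
\end{algorithm}

Let $D_j(n)$ be the total weight of block $j$. Let $Y_j(n)$ be the value of $G$ on the part of block $j$ read by time $n$, regarded as a stream of its own. Then $Y_j(n)$ is non-decreasing and $D_j(n)\le Y_j(n)\le\min\{2^j,G_n\}$. Let $K_{j,\rho}(n)$ be the size that the $\rho$-sample would have if it were never abandoned. A block has to be estimated at infinitely many times, so we first show that finitely many events control all of them.

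\begin{lemma}\label{lem:alltimes}
With probability at least $2/3$, for all $j$, $\rho$ and $n$,
\[
|K_{j,\rho}(n)-\rho D_j(n)|\le2\sqrt{\lambda_j\rho Y_j(n)}+3\lambda_j.
\]
\end{lemma}

\begin{proof}
Fix $j$ and $\rho$. After the block has ended, its weight vector is coordinatewise non-increasing in $n$. Group these times into at most $2^j+1$ intervals according to $\lfloor D_j(n)\rfloor$. On each interval the weight vector lies between its first value and its last or limiting value. The sums of these two vectors differ by at most $1$. The sample size is a monotone function of the weight vector.

It therefore suffices to apply \eqref{eq:bernstein} to the two extreme vectors of each interval and to the $2^j$ vectors that occur during the block. These are at most $5\cdot2^j$ vectors. The total failure probability is at most $\sum_j10(j+1)2^je^{-10(j+1)}<1/3$.
\end{proof}

\begin{theorem}\label{th:concaveUB}
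For every schedule $\eps$, Algorithm~\ref{alg:concave} has rate $\eps$ and memory $\Psi(n)\polylog n$.
\end{theorem}

\begin{proof}
At time $n$ there are $O(\log^2n)$ structures, each with $O(\Psi(n)\log^5n)$ entries of $O(\log n)$ bits. For correctness, assume the event of Lemma~\ref{lem:alltimes}. Fix $n$ and a block $j$ whose table has been abandoned, and omit $j$ and $n$ from the notation. The block contains more than $B$ distinct items, so $Y>B$.

The $2^{-j}$-sample never has more than $1+2\sqrt\lambda+3\lambda\le B$ entries, so some sample survives. Let $\rho$ be the largest surviving rate. We claim that $\rho Y\ge B/8$. This is clear if $\rho=1$. Otherwise the $2\rho$-sample has overflowed, which gives
$B<2\rho Y+2\sqrt{2\lambda\rho Y}+3\lambda\le4\rho Y+4\lambda$ and proves the claim. Consequently
\[
\left|\frac{K_\rho}{\rho}-D\right|
\le Y\left(2\sqrt{\frac{\lambda}{\rho Y}}+\frac{3\lambda}{\rho Y}\right)
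\le5Y\sqrt{\frac{8\lambda}{B}}
=\frac{Y}{2(j+1)^2\sqrt{\Psi(2^j)}}.
\]
Since $\Psi(Y)\le\Psi(2^j)\le B<Y$, we have $\Psi(Y)=Y^2/\tau(Y)^2$. Hence
$Y/\sqrt{\Psi(2^j)}\le\tau(Y)\le\tau(G_n)\le\eps(n)G_n$. The theorem follows because $\sum_{j\ge0}\frac1{2(j+1)^2}<1$.
\end{proof}

\subsection{Lower bounds on concave statistics}

As in \cite{HMS}, the last player prolongs the stream in order to raise the accuracy. In our setting the additional items also increase the statistic, so their number must be balanced against the size of the hard instance. The next lemma does not need concavity and will be used again in Section~\ref{sec:moments}.

\begin{lemma}\label{lem:gadget}
Let $g$ be non-decreasing with $g(0)=0$ and $g(1)=1$. Let $h,k,m,n$ be positive integers with $m\ge5hk$ and $n\ge6hk$. Put $\kappa=|2g(h)-g(2h)|$ and $W=\min\{n,g(n)\}+2k\,g(2h)$. Every algorithm for $\sum_ig(X_i)$ with rate $\eps$ satisfies
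\[
s(m)=\Omega\left(\min\left\{k,\ \Big(\frac{k\kappa}{\eps(n)W}\Big)^2\right\}\right).
\]
\end{lemma}

\begin{proof}
Let $d=\lfloor\min\{k,(k\kappa/(3\eps(n)W))^2\}\rfloor$. We may assume that $d$ exceeds any given constant. Put $r=\lfloor k/d\rfloor$. A \emph{filler} at time $t$ is the item $1$ if $g(n)\le n$, and the item $t^2$ otherwise. In both cases, up to $n$ fillers contribute at most $\min\{n,g(n)\}$ to the statistic. Identify $[d]\times[r]\times\{0,1\}$ with a set of non-squares in $[4k]$.

Let $x,y$ be a gap-Hamming instance. Alice inserts $4k$ fillers, after which all items of $[4k]$ are permitted. She then inserts $h$ copies of $(i,l,x_i)$ for every $i\in[d]$ and $l\in[r]$. This takes at most $m$ steps, and she sends the state to Bob. He inserts $h$ copies of every $(i,l,y_i)$ and then fillers up to time $n$.

Bob knows the contribution of the fillers. The other items contribute
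\[
r\,\big(d\,g(2h)+\Delta(x,y)\,(2g(h)-g(2h))\big).
\]
The statistic is at most $W$. Its values in the two cases are separated by at least $2r\kappa\sqrt d\ge k\kappa/\sqrt d\ge3\eps(n)W$. So the output at time $n$ decides the instance, and Theorem~\ref{th:GH} gives $s(m)=\Omega(d)$.
\end{proof}

\begin{theorem}\label{th:concaveLB}
Every algorithm for Problem~\ref{prob:concave} with rate $\eps$ has $s(m)=\Omega(\Psi(m))$ for all $m$.
\end{theorem}

\begin{proof}
Since $g$ is not linear, there is a largest $h$ with $g(h)=h$. It satisfies $g(2h)<2g(h)$, so $\kappa$ is a positive constant. We may assume $m\ge5h$. Given $n$, apply Lemma~\ref{lem:gadget} with $k=\lfloor m/(5h)\rfloor$ and final time $\max\{n,2m\}$. Then $W=O(\max\{m,g(n)\})$, and therefore
\[
s(m)=\Omega\left(\min\left\{m,\ \Big(\frac{m}{\eps(n)\max\{m,g(n)\}}\Big)^2\right\}\right).
\]
Take the supremum over $n$.
\end{proof}

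\begin{corollary}\label{cor:concave}
If $g$ is bounded, every schedule requires memory $\Omega(n)$. If $g$ is unbounded, the following hold.
\begin{enumerate}
\item Rate $\eps$ is attainable with polylogarithmic memory if and only if $1/\eps(n)=O(\log^C(1+g(n)))$ for some constant $C$.
\item If $\eps(n)=\Theta(g(n)^{-\omega})$ with $\omega>0$, the optimal memory is $n^{\min\{1,2\omega\}}$ up to polylogarithmic factors.
\end{enumerate}
\end{corollary}

\begin{proof}
For bounded $g$ we have $\tau=0$. Now let $g$ be unbounded, and write $y=\max\{m,g(n)\}$.

We have $\Psi(g(n))\ge\min\{g(n),\eps(n)^{-2}\}$, so the condition in the first part is necessary. Conversely, it implies $\eps(n)y=\Omega(y/\log^C(1+y))=\Omega(m/\log^C(1+m))$, so that $\Psi$ is polylogarithmic.

For the second part, some $n$ satisfies $m\le g(n)\le m+1$, and thus $\tau(m)=O(m^{1-\omega})$. If $\omega\le1/2$, then also $\eps(n)y=\Omega(y^{1-\omega})=\Omega(m^{1-\omega})$ for all $n$. Hence $\Psi(m)=\Theta(m^{\min\{1,2\omega\}})$.
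\end{proof}

\section{Frequency moments of order greater than one}\label{sec:moments}

Fix $p>1$ and put $q=\min\{p,2\}$. A stream of $m$ items that is spread evenly over $k$ values has $F_p=k^{1-p}m^p$. It can be prolonged with new items to about that length while $F_p$ changes only by a constant factor. A small $k$ thus postpones the time at which the prefix stops mattering, but it also makes the prefix easy to store. This suggests the function
\[
\Phi(m)=\sup_{1\le k\le m}\ \min\left\{k,\ \frac{k^{1-q/p}}{\eps(k^{1-p}m^p)^2}\right\},
\]
where $k$ is real. It is non-decreasing and satisfies $1\le\Phi(m)\le m$. We will show that it is the optimal memory.

For the upper bound we assume that the schedule is \emph{regular}, meaning that $y^\theta\eps(y)$ is non-decreasing for some $\theta<q/(2p)$. This includes $\frac12n^{-\alpha}$ for all $\alpha<q/(2p)$. Larger $\alpha$ will turn out to require nearly linear memory.

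The algorithm removes the frequent items from each block and keeps a linear sketch of the residual. The first lemma bounds a residual in terms of the error permitted at any later time.

\begin{lemma}\label{lem:residual}
Let $\eps$ be regular and let $X$ be the frequency vector of $n$ items. Let $S>\Phi(m)$, and let $0\le R\le X$ be an integer vector with $\|R\|_1\le m$ and $\|R\|_\infty\le m/S$. Then
\[
\|R\|_q^q\le S\,\eps(n)^2\,\|X\|_p^q.
\]
\end{lemma}

\begin{proof}
We may assume $R\ne0$, so that $S\le m$. Put $\mu=\|R\|_1$ and $y=F_p(R)$. Since $\mu\le y\le\mu^p$, there is a $k\in[1,\mu]$ with $y=k^{1-p}\mu^p$. We have
\begin{equation}\label{eq:holder}
\|R\|_q^q\le k^{1-q/p}\,y^{q/p}.
\end{equation}
For $p\le2$ this is an identity. For $p>2$ it is H\"older's inequality, since
$\|R\|_2^2\le\mu^{\frac{p-2}{p-1}}y^{\frac1{p-1}}=\mu^2/k=k^{1-2/p}y^{2/p}$.

We claim that $k^{1-q/p}\eps(y)^{-2}<S$. If $k\ge S$, consider the term with index $k$ in $\Phi(\mu)\le\Phi(m)<S$. The first entry of the minimum is at least $S$, so the second is less than $S$, as claimed. If $k<S$, use $y\le m(m/S)^{p-1}$ to get
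\[
k^{1-q/p}\eps(y)^{-2}\le S^{1-q/p}\eps(S^{1-p}m^p)^{-2}.
\]
The right side is less than $S$ by the same argument for the term with index $S$ in $\Phi(m)$.

By regularity, $y^{q/p}\eps(y)^2$ is non-decreasing in $y$. Since $F=F_p(X)$ is at least $y$ and at least $n$, the claim and \eqref{eq:holder} give
$\|R\|_q^q\le S\eps(y)^2y^{q/p}\le S\eps(F)^2F^{q/p}\le S\eps(n)^2F^{q/p}$.
\end{proof}

It remains to estimate the moment of a sum whose terms have been sketched at different sizes.

\begin{definition}\label{def:graded}
Let $N$ be a sufficiently large power of two and let $S_0\le\dots\le S_{\log N}\le N^2$ be positive integers. A \emph{graded sketch} with these sizes is a sequence of random linear maps $L_0,L_1,\ldots$ on $\mathbb Z^{N^\nu}$ with two properties.
\begin{enumerate}
\item The maps can be drawn one after another. The maps $L_0,\ldots,L_j$, and the image $L_jY$ of a vector with $\|Y\|_1\le N$, can be stored in $S_j\polylog N$ bits.
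\item Let $J\le\log N$ and $\gamma\in[1/N,1/2]$. Let $H,R_0,\ldots,R_J$ be fixed non-negative integer vectors whose sum $X$ satisfies $1\le\|X\|_1\le N$ and
\begin{equation}\label{eq:graded}
\|R_j\|_q^q\le S_j\,\gamma^2\,\|X\|_p^q\qquad(0\le j\le J).
\end{equation}
Then from $\gamma$, $H$, the maps $L_0,\ldots,L_J$ and the images $L_jR_j$ one can compute a number that lies in $(1\pm\gamma)F_p(X)$ with probability at least $2/3$.
\end{enumerate}
\end{definition}

\subsection{Graded sketches for $1<p\le2$}

We apply the telescoping idea of \cite{WZ,Giles} to the cosine estimator of \cite{KNW}.

\begin{lemma}\label{lem:small}
Graded sketches exist for $1<p\le2$ and all sizes.
\end{lemma}

\begin{proof}
Let $A_1,A_2,\ldots$ be independent vectors with independent standard symmetric $p$-stable entries. For every $Y$ and $T>0$,
\begin{equation}\label{eq:stable}
\E\cos(\ip{A_r}{Y}/T)=\exp(-F_p(Y)/T^p).
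\end{equation}
The map $L_j$ has the rows $A_1,\ldots,A_{w_j}$, where $w_j=CS_j\log^2N$ for a large integer $C$. All maps also share a constant number of further independent stable rows. By linearity we know the inner products of these further rows with $X$. The median of their absolute values, suitably scaled, is a number $T$ with $\|X\|_p\le T\le2\|X\|_p$ with probability $0.99$ \cite{Indyk}. Condition on such a $T$.

Put $Y_j=H+R_j+\dots+R_J$, so that $Y_0=X$ and $Y_{J+1}=H$. The sizes are non-decreasing, so $\ip{A_r}{Y_j}$ and $\ip{A_r}{Y_{j+1}}$ are known for $r\le w_j$. Compute
\[
Z=e^{-F_p(H)/T^p}+\sum_{j=0}^J\frac1{w_j}\sum_{r=1}^{w_j}
\left(\cos\frac{\ip{A_r}{Y_j}}{T}-\cos\frac{\ip{A_r}{Y_{j+1}}}{T}\right).
\]
By \eqref{eq:stable}, $\E Z=e^{-z}$ with $z=F_p(X)/T^p\in[1/4,1]$. We have $(\cos u-\cos v)^2\le2-2\cos(u-v)$. Hence, by \eqref{eq:stable} and \eqref{eq:graded}, each difference in the $j$th sum has second moment at most $2F_p(R_j)/T^p\le2S_j\gamma^2$. Standard deviations are subadditive, so that of $Z$ is at most $\sum_j\sqrt{2S_j\gamma^2/w_j}=O(\gamma/\sqrt C)$. With probability $0.9$ we get $|Z-e^{-z}|\le\gamma/100$, and then $-T^p\ln Z\in(1\pm\gamma)F_p(X)$.

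We store the rows as in \cite{Indyk}. Truncate and round each entry to $O(\log N)$ bits, generated from $O(\log N)$ random bits. For fixed $Y$ with $\|Y\|_1\le N$, the product $\ip{A_r}{Y}$ is then computed by a read-once branching program of polynomial size. Generate each row by Theorem~\ref{th:nisan} from its own independent seed. With suitable constants, \eqref{eq:stable} still holds up to an additive $N^{-10}$ for $T\ge1$, and the median estimate remains valid. The argument above uses only the independence of the rows and the distributions of single inner products. So the mean of $Z$ and the bound on its standard deviation change by $O(N^{-4})$, which is negligible compared with $\gamma$.
\end{proof}

\subsection{Graded sketches for $p>2$}

We use subsampling by frequency scale \cite{IW}, CountSketch \cite{CCF}, and Taylor polynomials to remove bias \cite{GangulyUB,KNPW}. As in \cite{KNPW}, the signs are roots of unity. The errors of the different sketches then simply add, and they are uncorrelated between items. We cut the frequency scales smoothly, so that items near a boundary need no special treatment.

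\begin{lemma}\label{lem:large}
Graded sketches exist for $p>2$ and all sizes.
\end{lemma}

\begin{proof}
Let $\Lambda=C\log N$ for a large integer $C$, and let $w_j=\Lambda^8S_j$. The implicit constants in the error and probability bounds below do not depend on $C$.

\emph{The maps.} For each $\rho\in\{1,\frac12,\ldots,N^{-2}\}$, draw a set $I_\rho$ that contains the items pairwise independently with probability $\rho$. These sets are common to all $j$. For each $j$ and $\rho$, draw $O(\log N)$ independent hash tables. A table consists of a universal hash function $f$ into $[w_j]$ and $4$-wise independent uniform fourth roots of unity $\sigma(i)$. On input $R_j$, its cell $b$ holds $\sum_{i\in I_\rho,\,f(i)=b}\sigma(i)R_{j,i}$. In addition, $L_j$ contains an independent sketch from \cite{AMS} that yields a number between $\|R_j\|_2^2$ and $2\|R_j\|_2^2$ with probability $1-N^{-2}$. The first property of Definition~\ref{def:graded} is immediate.

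\emph{Point estimates.} Fix $\rho$ and $I=I_\rho$. For $i\in I$, multiply the cell $f(i)$ of the $r$th table of $L_jR_j$ by $\overline{\sigma(i)}$, sum over $j$, and add $H_i$. The result is $\hat X_i^{(r)}=X_i+e_i^{(r)}$, where index $j$ contributes
\[
\sum_{l\in I\setminus\{i\}}\overline{\sigma(i)}\,\sigma(l)\,\mathbf 1[f(l)=f(i)]\,R_{j,l}
\]
to the error. Given $I$, errors with different $r$ are independent, and
\begin{equation}\label{eq:errors}
\E e_i^{(r)}=0,\qquad
\E\, e_i^{(r)}\overline{e_{i'}^{(r)}}=0\quad(i\ne i'),\qquad
\E|e_i^{(r)}|^2\le v_I:=\sum_j\frac1{w_j}\sum_{l\in I}R_{j,l}^2.
\end{equation}
For the middle identity, terms from different $j$ are independent and centered, and in each term from a single $j$ the variable $\sigma(i)$ has exponent $-1$ or $-2$. Over the choice of $I$ we have $\E v_I=\rho V$, where $V=\sum_j\|R_j\|_2^2/w_j$.

\emph{Parameters.} Write $F=F_p(X)$, and put
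\[
\xi=\gamma/\Lambda^3,\qquad\eta=\xi^{1-2/p},\qquad K=\lceil p/(p-2)\rceil.
\]
Then $\eta^K\le\xi$, and $\eta\le1/8$ since $N$ is large. With probability $1-1/N$ the additional sketches give a number $B\in[\Lambda V,2\Lambda V]$. Condition on such a $B$. By \eqref{eq:graded},
\begin{equation}\label{eq:B}
B\le2(J+1)\Lambda^{-7}\gamma^2\|X\|_p^2\le\xi^2\|X\|_p^2.
\end{equation}

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $T\in\{1,2,4,\ldots,N\}$ let
$\psi_T(x)=|x|^p\big(\chi(x/T)-\chi(2x/T)\big)$.
This function is smooth and supported in $[T/2,2T]$, and $|\psi_T^{(k)}|=O(T^{p-k})$ for $k\le K$. Moreover $\sum_T\psi_T(x)=x^p$ for integers $0\le x\le N$. We estimate $\sum_i\psi_T(X_i)$ separately for each $T$.

\emph{The estimator for one scale.} Let $\rho$ be the largest power of two not exceeding $\min\{1,\eta^2T^2/B\}$, with $\rho=1$ if $B=0$. By \eqref{eq:B}, $\rho\ge N^{-2}$. For $i\in I=I_\rho$, let $\tilde X_i$ be the median of the real parts of $\hat X_i^{(r)}$ over $r\ge K$. Put
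\[
P_i=\sum_{k=0}^{K-1}\frac{\psi_T^{(k)}(\tilde X_i)}{k!}\prod_{r=1}^k\big(\hat X_i^{(r)}-\tilde X_i\big),
\qquad Z_T=\frac1\rho\sum_{i\in I}P_i.
\]
Let $M=\{i:T/4\le X_i\le4T\}$, so that $|M|T^p=O(F)$. With probability $1-O(1/\Lambda)$,
\begin{equation}\label{eq:good}
v_I\le\rho B\le\eta^2T^2,\qquad|I\cap M|\le\Lambda\rho|M|,\qquad|\tilde X_i-X_i|\le2\eta T\ \text{ for all }i\in I.
\end{equation}
The first two statements follow from Markov's inequality. Given the first, a single estimate violates the bound $2\eta T$ with probability at most $1/4$. The third then follows from a Chernoff bound and a union bound. Under \eqref{eq:good} we have $P_i=\psi_T(X_i)=0$ for $i\in I\setminus M$. We may thus assume $M\ne\emptyset$, and hence $T\le4\|X\|_p$. There are three sources of error.

\emph{Sampling.} The variable $\rho^{-1}\sum_{i\in I}\psi_T(X_i)$ has mean $\sum_i\psi_T(X_i)$, and it is constant if $\rho=1$. Otherwise $T<\sqrt B/\eta\le\xi^{2/p}\|X\|_p$ and $1/\rho<2B/(\eta T)^2$. By pairwise independence its variance is then
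\[
O(|M|T^{2p}/\rho)=O(FT^{p-2}B/\eta^2)=O\big(F(\sqrt B/\eta)^p\big)=O(\xi^2F^2).
\]

\emph{Bias.} Now fix $I$ and the $\tilde X_i$ so that \eqref{eq:good} holds. Then $\E P_i$ is the Taylor polynomial of $\psi_T$ around $\tilde X_i$, evaluated at $X_i$. It differs from $\psi_T(X_i)$ by $O(T^{p-K}(\eta T)^K)=O(\xi T^p)$. Summing over $I\cap M$ shows that $\E Z_T$ is within $O(\Lambda\xi F)$ of $\rho^{-1}\sum_{i\in I}\psi_T(X_i)$.

\emph{Collisions.} Under the same conditioning, substitute $\hat X_i^{(r)}-\tilde X_i=(X_i-\tilde X_i)+e_i^{(r)}$. This expands $P_i-\E P_i$ into the monomials $\prod_{r\in Q}e_i^{(r)}$ for $\emptyset\ne Q\subseteq[K-1]$, with coefficients $O(T^{p-|Q|})$. Monomials for different pairs $(i,Q)$ are orthogonal. If the sets $Q$ differ, this follows from the first identity in \eqref{eq:errors}, and otherwise from the second. The second absolute moment of a monomial is at most $(\rho B)^{|Q|}\le\rho B\,T^{2|Q|-2}$. Therefore
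\[
\E|Z_T-\E Z_T|^2=O\big(\rho^{-2}\cdot\Lambda\rho|M|\cdot\rho B\,T^{2p-2}\big)=O(\Lambda FT^{p-2}B)=O(\Lambda\xi^2F^2).
\]

By Chebyshev's inequality, $|Z_T-\sum_i\psi_T(X_i)|=O(\Lambda\xi F)$ with probability $1-O(1/\Lambda)$. There are $1+\log N$ scales. For large $C$, the real part of $\sum_TZ_T$ thus lies in $(1\pm\gamma)F$ with probability at least $2/3$.
\end{proof}

\paragraph{The streaming algorithm.}
A graded sketch needs a bound $N$ on the length of the stream, and its size contains a factor $\polylog N$. We run one instance for each power of two $N$. As in \cite{HMS}, an instance skips a short prefix. Here the purpose is to ensure that $\log N=O(\log t)$ whenever the instance occupies memory at time $t$.

Let $c=(1/p-\theta)/2>0$, let $S_j=\lfloor\Phi(2^j)\rfloor+1$, and let $N_0$ be a sufficiently large power of two. The first $N_0$ outputs are computed exactly.

\begin{algorithm}[ht]
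\DontPrintSemicolon
\KwIn{A stream $a_1,a_2,\ldots$}
\KwOut{An estimate of $F_p$ at every time $n>N_0$}
\ForEach{power of two $N>N_0$, on the positions in $(N^c,N]$}{
 Use $\Theta(\log N)$ independent graded sketches with sizes $8S_j$, drawing $L_j$ only once block $j$ has begun\;
 For the frequency vector $Y_j$ of the part of block $j$ seen by this instance, maintain the images $L_jY_j$ and a Misra--Gries vector $H_j$ with $S_j$ counters\;
 At time $n\in(N/2,N]$, put $H=\sum_jH_j$ and compute $L_jR_j=L_jY_j-L_jH_j$\;
 Output the median of the estimates for $\gamma=\eps(n)/2$\;
}
\caption{Estimating $F_p$ for $p>1$}\label{alg:moments}
\end{algorithm}

\begin{theorem}\label{th:momentsUB}
For $p>1$ and every regular schedule $\eps$, Algorithm~\ref{alg:moments} has rate $\eps$ and memory $\Phi(n)\polylog n$.
\end{theorem}

\begin{proof}
The instances active at time $t$ satisfy $t\le N<t^{1/c}$, so there are $O(\log t)$ of them. They use only blocks with $2^j\le t$, for which $S_j\le2\Phi(t)$. This proves the memory bound.

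Fix $N$ and $n\in(N/2,N]$. Let $X$ be the frequency vector at time $n$, and let $X'=H+\sum_jR_j$ be the part seen by the instance, where $R_j=Y_j-H_j$. We have $\|X-X'\|_p\le N^c$ and $\|X\|_p\ge n^{1/p}$. Regularity gives $\eps(n)\ge\eps(1)N^{-\theta}$. For large $N_0$ it follows that $\gamma\ge1/N$ and
\[
F_p(X)\ge F_p(X')\ge(1-pN^cn^{-1/p})F_p(X)\ge(1-\eps(n)/2)F_p(X).
\]
In particular $\|X\|_p^q\le2\|X'\|_p^q$. Theorem~\ref{th:MG} and Lemma~\ref{lem:residual} with $m=2^j$ yield
\[
\|R_j\|_q^q\le S_j\eps(n)^2\|X\|_p^q\le8S_j\gamma^2\|X'\|_p^q.
\]
The vectors $H$ and $R_j$ do not depend on the random choices. By Lemma~\ref{lem:small} or Lemma~\ref{lem:large}, the median lies in $(1\pm\gamma)F_p(X')\subseteq(1\pm\eps(n))F_p(X)$ with probability at least $1-N^{-2}$. The failure probabilities over all $N$ and $n$ sum to less than $1/3$.
\end{proof}

\subsection{Lower bounds on the frequency moments}

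The lower bounds do not need regularity. For $p>2$ we adapt a reduction of Ganguly \cite{GangulyLB}, in which the last player makes each item heavy in turn. We repeat the items of the hard instance and delay the query accordingly.

\begin{theorem}\label{th:momentsLB}
Let $\eps$ be any schedule. Every algorithm for $F_p$ with rate $\eps$ satisfies, for all $m\ge2$,
\[
s(m)=\Omega(\Phi(m))\ \text{ if }1<p\le2,\qquad s(m)=\Omega(\Phi(m)/\log m)\ \text{ if }p>2.
\]
\end{theorem}

\begin{proof}
Fix $k\in[1,m]$. It suffices to prove the bound for the term with index $k$ in $\Phi(m)$, and we may assume that $k$ exceeds any given constant. Put $h=\lceil m/k\rceil$, $y=k^{1-p}m^p\ge m$ and $n=\lceil2y\rceil$. Then $kh^p=\Theta(y)$ and $\eps(n)\le\eps(y)$.

For $p\le2$, apply Lemma~\ref{lem:gadget} to $g(x)=x^p$, with $\lfloor k/10\rfloor$ in place of $k$. We have $\kappa=(2^p-2)h^p$ and $W=O(y)$. Hence $s(m)=\Omega(\min\{k,\eps(y)^{-2}\})$, as required.

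For $p>2$, let $d=\lfloor k/20\rfloor$, $b=\lceil k^{1/p}\rceil$ and $t=2+\lfloor C\eps(y)b\rfloor$, where $C$ is a large constant. Since $k$ is large, $t\le d$ and $2\le b\le k/2$. Consider an instance of $t$-party disjointness, and identify $[d]$ with a set of non-squares in $[4d]$. The filler at any time is the square of that time.

The first player inserts $4d$ fillers. Each player in turn inserts $h$ copies of each of his elements and passes on the state. Together this takes at most $4d+(d+t)h\le m$ steps. The players also pass on the sum of their set sizes, whose final value we call $\ell\le2d$. For every $i\in[d]$, the last player continues a copy of the final state with $bh\le m$ occurrences of $i$ and then with fillers up to time $n$. He knows the total number $f$ of fillers.

If the sets are disjoint, every continuation has
\[
F_p\le Q:=f+h^p\big(\ell+(b+1)^p\big).
\]
In either case $Q=O(y)$, with a constant independent of $C$. If $i$ is common to all sets, its continuation has
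\[
F_p=f+h^p\big(\ell-t+(b+t)^p\big)\ge Q+h^p\big(p(t-1)b^{p-1}-t\big)\ge Q+\tfrac12h^ptb^{p-1}\ge Q+\tfrac C2\eps(y)y.
\]
For large $C$ this exceeds $(1+4\eps(y))Q$. A correct estimate then exceeds $(1+\eps(y))Q$, which no correct estimate does in the disjoint case.

The players run $O(\log m)$ independent copies of the algorithm and take medians, so that all $d$ estimates are correct with probability $2/3$. They communicate $O(t\,s(m)\log m)$ bits. By Theorem~\ref{th:disj},
\[
s(m)\log m=\Omega(d/t^2)=\Omega\big(\min\{k,\ k^{1-2/p}\eps(y)^{-2}\}\big).\qedhere
\]
\end{proof}

Each reduction asks for an output at a single time $n$, which could be announced in advance. The extra cost is thus caused by the small memory at early times. Knowing the length of the stream would not remove it.

\begin{corollary}
Let $p>0$, $p\ne1$, and $\alpha>0$. Up to polylogarithmic factors, the optimal memory for estimating $F_p$ with rate $\frac12n^{-\alpha}$ is $n^{\min\{1,\beta(p,\alpha)\}}$, with $\beta$ as in \eqref{eq:beta}.
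\end{corollary}

\begin{proof}
For $p<1$, use Corollary~\ref{cor:concave} with $\omega=\alpha/p$. For $p>1$, Lemma~\ref{lem:exponent} in the appendix evaluates $\Phi$, and Theorem~\ref{th:momentsLB} gives the lower bound. The upper bound is Theorem~\ref{th:momentsUB} if $\alpha<q/(2p)$. Otherwise the exponent is $1$ and we store the stream.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined how the memory of an asymptotically exact algorithm depends on its rate of convergence, for the frequency moments and for concave statistics. The hardest inputs have a prefix that still carries a constant fraction of the statistic long after it has been read. For $p>1$ such a prefix repeats few items and is followed by new ones. For concave statistics it contains many different items and is followed by repetitions.

Our bounds leave polylogarithmic gaps, so they do not decide whether $O(\log^2n)$ words are optimal for $F_2$ at rate $1/\log n$. We have not optimized running times, and for $p>1$ the upper bound is restricted to regular schedules. It would be interesting to find the optimal rates for the clustering and regression problems of \cite{HMS}, and to know whether the polynomial separation persists for streams in random order.

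\section{Appendix}

\begin{lemma}\label{lem:exponent}
For $p>1$ and $\eps(n)=\frac12n^{-\alpha}$ we have $\Phi(m)=\Theta(m^{\min\{1,\beta(p,\alpha)\}})$. If $p>2$ and $\alpha<1/p$, then $\beta(p,\alpha)=1-2/p+2\alpha$ if and only if $\alpha\le\frac{p-2}{2p(p-1)}$.
\end{lemma}

\begin{proof}
Substitute $k=m^x$. Up to a factor of $4$, $\Phi(m)$ equals $m$ raised to the power $\max_{0\le x\le1}\min\{x,L(x)\}$, where
\[
L(x)=2\alpha p+\big(1-q/p-2\alpha(p-1)\big)x.
\]
We have $L(0)>0$ and $L(1)=1-q/p+2\alpha$. If $\alpha\ge q/(2p)$, then $L(1)\ge1$ and the maximum is $1$. In this case $\beta(p,\alpha)\ge1$ as well.

Otherwise $L$ has the unique fixed point
\[
x^*=\frac{2\alpha p}{q/p+2\alpha(p-1)}\in(0,1).
\]
The minimum equals $x$ on $[0,x^*]$ and $L(x)$ on $[x^*,1]$, so its maximum is $\max\{x^*,L(1)\}<1$. For $p\le2$ the slope of $L$ is negative, and the maximum is $x^*=2\alpha p/(1+2\alpha(p-1))$. For $p>2$ we have $x^*=\alpha p^2/(1+\alpha p(p-1))$, and $L(1)\ge x^*$ if and only if the slope $1-2/p-2\alpha(p-1)$ is non-negative.
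\end{proof}

\end{document}
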